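# Can Efficient Tampering Attacks Work Without Looking?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahloujifar and Mahmoody showed that a Boolean function of $n$ independent blocks can be almost fixed in polynomial time by an online black-box attacker who replaces about $\sqrt n$ blocks. That attacker looks at each block before deciding whether to replace it. The earlier attack of Kalai, Komargodski and Raz does not look and has a similar budget, but it takes exponential time. We prove that no black-box attack has both advantages, even if it only has to force one of the two outputs.

Suppose the blocks are uniform $\ell$-bit strings with $2^\ell\le n^{1-\Omega(1)}$. An attacker that does not look and makes polynomially many queries can fix every function with probability $1-o(1)$ **if and only if its budget is $\omega(\sqrt{n2^\ell})$**. With $\log n$-bit blocks and error $1/n$, it needs budget $\Omega(n/\log n)$. For budgets between roughly $\sqrt n$ and $\sqrt{n2^\ell}$, and small error $\varepsilon\ge 1/n$, the query complexity is $n^{\Theta(\log(1/\varepsilon))}$. The lower bounds are unconditional and allow arbitrary adaptive queries.

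## 1 Introduction

Online poisoning of a learner and adaptive corruption of a coin-tossing protocol can be described by one game. Independent blocks arrive one at a time, an attacker replaces a few of them, and a Boolean function $f$ is applied to the result. In poisoning, the blocks are training examples and $f$ says whether the trained model fails. In coin tossing, each party sends one block and $f$ is the coin.

**Does looking matter?** Under the standard notion of adaptive corruption [BL85], the attacker sees all earlier blocks but must corrupt a block before seeing its content. We call such an attacker *blind*. Kalai, Komargodski and Raz [KKR18] showed that a blind attacker with $\widetilde O(\sqrt n)$ corruptions can almost fix $f$ to one of its two values, however long the blocks are. Their attack is a recursion over the whole game tree.

Mahloujifar and Mahmoody [MM19] remarked that this attack "seems inherently exponential time", and they changed the model by letting the attacker look first. Their attacker raises the probability of a chosen value from $\mu$ to $1-\varepsilon$ with $(2/\mu)\sqrt{n\ln(2/\varepsilon)}$ expected replacements. Given oracle access to $f$, it runs in time polynomial in the input length, $1/\mu$ and $1/\varepsilon$.

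They point out that looking is necessary for choosing the value. This leaves open whether it is also necessary for efficiency.

> *If either output value is acceptable, can a polynomial-time blind attacker fix it with about $\sqrt n$ corruptions?*

### 1.1 Our Results

The answer is no for black-box attacks, and we determine the budget they need. Throughout, honest blocks are uniform $\ell$-bit strings. The *error* of an attack is the probability that it misses its target value.

**Theorem 1.1 (Informal: the threshold for efficient blind attacks).** *Let $2^\ell\le n^{1-\Omega(1)}$. Blind attackers with polynomially many queries can fix every function with error $o(1)$ if and only if their budget is $\omega(\sqrt{n2^\ell})$. For $\ell\ge\log_2 n$ and error $1/n$, they need budget $\Omega(n/\log n)$.*

Longer messages give essentially no extra protection against unbounded attackers, or against efficient attackers who look. Against efficient blind attackers, every additional bit multiplies the required budget by $\sqrt2$. Below this threshold, attacks turn out to be quasi-polynomial rather than exponential.

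**Theorem 1.2 (Informal: the cost below the threshold).** *Let $2^\ell\le n^{1-\Omega(1)}$, and let $\varepsilon\ge 1/n$ be at most a small constant. For every budget between a constant times $\sqrt{n\ln(1/\varepsilon)}$ and $\sqrt{n2^\ell/\ln(1/\varepsilon)}$, the query complexity of blind attacks with error $\varepsilon$ is $n^{\Theta(\log(1/\varepsilon))}$.*

Corollary 3.4 gives the formal versions, and Corollary 3.5 gives the consequence for poisoning. Our blind attackers may read a block once they have corrupted it. So the lower bounds also apply to any online attack that inspects only a bounded number of blocks before they become final, with the budget counting both inspected and replaced blocks.

**Further related work.** Lichtenstein, Linial and Saks [LLS89] treated one-bit messages. Goldwasser, Kalai and Park [GKP15] studied longer messages and introduced attackers who look, under the name *strong adaptive*. Haitner and Karidi-Heller [HK20] extended [KKR18] to many messages per party, with error $1/\log\log n$. Their attack can be made efficient on a restricted class of protocols, but its general form is inefficient. They note that no efficient attack had been known even for one long message per party.

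Etesami, Mahloujifar and Mahmoody [EMM20] improved the dependence of [MM19] on $\mu$. They also proved query lower bounds, for algorithms whose queries are non-adaptive or stay near the input. For evasion attacks, Garg et al. [GJMM20] separated bounded from unbounded attackers using cryptography, and Głuch and Urbanke [GU21] proved query lower bounds. We know of no earlier superpolynomial lower bound for fixing an $n$-party coin by adaptive corruptions.

### 1.2 Technique: Hiding the Direction in Which a Function Can Be Biased

We start from a known asymmetry (see the AND example in [HK20]). A blind attacker can cause a rare event with one corruption, but it needs many corruptions to prevent one.

After each prefix, mark one secret value of the next block. Let a *gadget* output $+1$ if the number of marked blocks, plus some noise, exceeds its mean. On $M$ blocks, pushing a gadget towards $-1$ takes about $\sqrt{M2^\ell}$ corruptions. However, the centered count is almost Gaussian, so it takes many queries to tell a random gadget from its negation.

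We multiply a secret sign $s$ by $k$ gadgets, each selected by the blocks that precede it. Whatever the attacker does, all of them output $+1$ with probability $2^{-O(k)}$. So an attack with smaller error can work only in direction $s$, and running it repeatedly would reveal $s$. On the other hand, each gadget multiplies the cost of learning $s$ by a power of $M/2^\ell$.

To prove the last statement we simulate both signs together, and ask for the true sign only when the two simulations disagree. This is the idea behind the conflict complexity of Gavinsky et al. [GLSS19].

#### 1.2.1 Ideas behind the Matching Attacks

Above the threshold, we adapt the bit-wise attack of [KKR18], using the multiplicative rule of [EMM20].

Below the threshold, we replace conditional expectations by a nonlinear potential on the game tree, which serves attackers in both directions. We compute it by $O(\log(1/\varepsilon))$ Newton steps, as in path-following methods. Each step samples polynomially many continuations guided by the previous potential. Nested sampling of continuations goes back to the two-party attack of Berman, Haitner and Tentes [BHT18]. Corrupting with a probability that reflects a block's influence comes from [HK20]. Our change-of-measure estimate is a discrete version of one for BMO martingales [Kaz94].

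## 2 Preliminaries

**General notation.** Let $\Sigma=\{0,1\}^\ell$ and $a=2^\ell$. We write $x_{<i}$ for $(x_1,\dots,x_{i-1})$, $vu$ for concatenation, and $\mathbb E_u$ for the average over $u\in\Sigma$. The standard Gaussian distribution function is $\Phi$, and $\operatorname{sign}(0)=1$.

We use the Berry–Esseen theorem [She10] and its $L^1$ version [Gol10]. Both hold with constant $1$, and for variables in $[-1,1]$ they give the following.

**Lemma 2.1.** *Let $T$ be a sum of independent centered variables in $[-1,1]$, with total variance $\sigma^2>0$. Let $G\sim N(0,\sigma^2)$.*

1. *For every half-line $I$, we have $|\Pr[T\in I]-\Pr[G\in I]|\le1/\sigma$.*
2. *There is a coupling with $\mathbb E|T-G|\le1$.*

### 2.1 Basic Definitions for Blind Tampering

**Definition 2.2 (Blind attackers).** Let $f:\Sigma^n\to\{\pm1\}$. In round $i=1,\dots,n$, the attacker knows $v_{<i}$ and decides whether to corrupt block $i$. Then a fresh uniform $u_i\in\Sigma$ is drawn. If the block is corrupted, the attacker sees $u_i$ and chooses any $v_i\in\Sigma$. Otherwise $v_i=u_i$.

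The attacker is randomized and may query $f$ at any point of $\Sigma^n$ at any time. It has *budget* $b$ and makes $q$ *queries* if it never exceeds $b$ corruptions and $q$ queries. Its *error for target* $t\in\{\pm1\}$ is $\Pr[f(\bar v)\ne t]$, where $\bar v=(v_1,\dots,v_n)$.

**Definition 2.3 (Query complexity).** $Q(n,\ell,b,\varepsilon)$ is the least $q$ for which there are blind attackers $A_{+1},A_{-1}$, with budget $b$ and $q$ queries, such that for every $f$ some $A_t$ has error at most $\varepsilon$ for target $t$. It is $\infty$ if there is no such pair.

The attackers do not have to find out which target works. Also, $Q$ is nondecreasing in $\ell$, because an attacker can pad short blocks with random bits.

## 3 Limits of Efficient Blind Attacks

We first state the lower bound and the two matching attacks, and then derive their consequences. Theorem 3.1 is proved in Section 4, and the other two theorems in Section 5.

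**Theorem 3.1 (Lower bound).** *For every $B>0$ there is $C\ge3$ with the following property. Let $n,\ell,k$ be positive integers with $n\ge C2^\ell k$, and put*
$$b=B\sqrt{\frac{n2^\ell}{k}},\qquad q=\Big(\frac{n}{C2^\ell k}\Big)^{k/30}.$$
*There is a distribution $\mathcal F$ over functions $f:\Sigma^n\to\{\pm1\}$ such that:*

1. ***Balance.*** *Every $f$ in its support takes each value with probability at least $1/3$.*
2. ***Target $-1$.*** *For every $f$ in its support, every blind attacker with budget $b$ has error greater than $C^{-k}$.*
3. ***Target $+1$.*** *Every blind attacker with budget $b$ and $q$ queries has error greater than $C^{-k}$, with probability at least $1-2^{-k}$ over $f\leftarrow\mathcal F$.*

*In particular, $Q(n,\ell,b,C^{-k})>q$.*

**Theorem 3.2 (Polynomial attack).** *For $\varepsilon\le1/2$ and some $b=O(\sqrt{n2^\ell\ln(1/\varepsilon)})$, we have $Q(n,\ell,b,\varepsilon)\le\operatorname{poly}(n/\varepsilon)$.*

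**Theorem 3.3 (Quasi-polynomial attack).** *For $\varepsilon\le1/2$ and some $b=O(\sqrt{n\ln(1/\varepsilon)})$, we have $Q(n,\ell,b,\varepsilon)\le(n\ell/\varepsilon)^{O(\log(1/\varepsilon))}$.*

In both attacks, the number of operations on blocks and real numbers satisfies a bound of the same form as the number of queries.

### 3.1 Coin Tossing

**Corollary 3.4.** *Fix $0<\gamma<1$ and let $n\to\infty$.*

1. *Let $2^\ell\le n^{1-\gamma}$. There is $\varepsilon=o(1)$ with $Q(n,\ell,b,\varepsilon)=n^{O(1)}$ if and only if $b=\omega(\sqrt{n2^\ell})$.*
2. *If $\ell\ge\log_2n$ and $Q(n,\ell,b,1/n)=n^{O(1)}$, then $b=\Omega(n/\log n)$.*
3. *There is a constant $C'$ such that $Q(n,\ell,b,\varepsilon)=n^{\Theta(\log(1/\varepsilon))}$ whenever $2^\ell\le n^{1-\gamma}$, $1/n\le\varepsilon\le1/C'$, and*
$$C'\sqrt{n\ln(1/\varepsilon)}\le b\le\sqrt{n2^\ell/\ln(1/\varepsilon)}.$$

*Proof.* (1) If $b=\omega(\sqrt{n2^\ell})$, apply Theorem 3.2 with $\varepsilon\ge 1/n$ tending to zero slowly enough. Conversely, suppose that $b\le B_0\sqrt{n2^\ell}$ for infinitely many $n$, and that $Q\le n^d$. Apply Theorem 3.1 with a constant $k>30d/\gamma$ and $B=B_0\sqrt k$. For all large such $n$, it shows that $\varepsilon$ exceeds the constant $C^{-k}$.

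For the other two parts, let $C$ be the constant for $B=1$.

(2) Suppose $Q\le n^d$. Take $k=\lfloor\log_Cn\rfloor$ and a constant $K$ with $K^{k/30}\ge n^d$ for large $n$. Let $2^{\ell'}$ be the largest power of two not exceeding $n/(CKk)$. Theorem 3.1 and monotonicity in $\ell$ give $b>\sqrt{n2^{\ell'}/k}=\Omega(n/\log n)$.

(3) Combine Theorem 3.3 with Theorem 3.1 for $k=\lfloor\log_C(1/\varepsilon)\rfloor\le\ln(1/\varepsilon)$. ∎

The impossibility in part 1 also holds for an *average* budget $\bar b=o(\sqrt{n2^\ell})$, which is the measure used in [MM19]. Indeed, stopping after $\bar b/\delta$ corruptions adds at most $\delta$ to the error, and we may let $\delta\to0$ slowly.

### 3.2 Poisoning Attacks

The *chosen-instance error* of a learner is the probability that its hypothesis misclassifies a fixed test instance. As in [MM19], the attacker substitutes correctly labeled examples, and it has oracles for the learner, the concept and the distribution.

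**Corollary 3.5.** *Fix $0<\gamma<1$. For large $n$ there is a family of deterministic learners on $n$ examples, each with chosen-instance error in $[1/3,2/3]$. The following holds for the task of raising this error to $1-1/n$ on every member of the family.*

1. *A polynomial-time attacker who looks can do it with average budget $O(\sqrt{n\log n})$.*
2. *A blind attacker can do it with budget $O(\sqrt{n\log n})$ and $n^{O(\log n)}$ calls to the learner.*
3. *Every blind attacker with budget $n^{1-\gamma}$ needs $n^{\Omega(\log n)}$ calls.*

*Proof.* Apply Theorem 3.1 with $B=1$, $\ell=\lfloor(1-\gamma)\log_2n\rfloor$ and $k=\lfloor\log_Cn\rfloor$. Its budget $b$ is asymptotically larger than both $n^{1-\gamma}$ and $\sqrt{n\log n}$.

Let instances be uniform in $\Sigma$ and let the concept be constant. For $f$ in the support of $\mathcal F$, the learner $L_f$ misclassifies the test instance exactly when $f$ equals $+1$ on the training instances. A call to $L_f$ is a query to $f$, and the other oracles do not depend on $f$.

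Part 1 follows from the attack of [MM19] stated in Section 1. Part 2 follows from Theorem 3.3, because Theorem 3.1(2) rules out the target $-1$. Part 3 follows from Theorem 3.1(3). ∎

## 4 Blind Attacks Need Many Queries

In this section we prove Theorem 3.1. Put
$$M=\lfloor n/k\rfloor,\qquad p=1/a,\qquad\sigma^2=Mp(1-p),\qquad \rho=\tfrac12\big(1-\Phi(2B+\tfrac15)\big).$$
Then
$$\sigma^2\ge\frac{n}{4ak}\ge\frac C4\qquad\text{and}\qquad pb\le2B\sigma.\tag{1}$$
We choose $C$, and hence $\sigma$, large in terms of $B$.

### 4.1 Functions That Resist One Direction

**Construction 4.1 (The hard functions).** A *gadget* consists of a mark $\alpha(w)\in\Sigma$ for each $w\in\Sigma^{<M}$, and a noise value $\nu(x)\in[-\sigma/10,\sigma/10]$ for each $x\in\Sigma^M$. Its score and its output are
$$S(x)=\sum_{i=1}^M\big(\mathbf 1[x_i=\alpha(x_{<i})]-p\big),\qquad g(x)=\operatorname{sign}\big(S(x)+\nu(x)\big).$$
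In a *random gadget*, all marks and noise values are independent and uniform.

Given $s\in\{\pm1\}$, take an independent random gadget $g_z$ for each $z\in(\Sigma^M)^j$ and $0\le j<k$. Define signs by
$$s_\emptyset=s,\qquad s_{zx}=s_z\,g_z(x)\quad(x\in\Sigma^M).$$
The *level-$j$ table* is the map $z\mapsto s_z$ on $(\Sigma^M)^j$. The function $f$ applies the level-$k$ table to the first $kM$ blocks and ignores the rest. Its distribution is $\mathcal F_s$.

We call each run of $M$ blocks a *stage*.

**Claim 4.2.** *Fix $s$ and any choice of gadgets. Without an attack, $f$ takes each value with probability at least $1/3$. Under any blind attack with budget $b$, we have $\Pr[f(\bar v)=s]\ge\rho^k$.*

*Proof.* Condition on the history before a stage. This fixes the gadget of that stage. Number its blocks $1,\dots,M$. Let $c_i$ indicate that block $i$ is corrupted, and let $H_i$ indicate that $u_i$ equals the mark of the current prefix.

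Given everything that precedes the draw of $u_i$, including $c_i$, the bit $H_i$ is Bernoulli$(p)$. So the $H_i$ are independent, and $T=\sum_i(H_i-p)$ has variance $\sigma^2$. Moreover, $W=\sum_ic_i(H_i-p)$ is a sum of martingale differences, so $\mathbb EW^2\le pb\le2B\sigma$.

The score of the tampered stage is at least
$$T-\sum_ic_iH_i\ \ge\ T-W-2B\sigma .$$
Thus the gadget outputs $+1$ whenever $T>(2B+\frac15)\sigma$ and $W\le\sigma/10$. By Lemma 2.1 and Chebyshev's inequality, this happens with probability at least $2\rho-(1+200B)/\sigma\ge\rho$. So with probability at least $\rho^k$ all stages output $+1$, and then $f(\bar v)=s$.

Without an attack, the score is $T$. The events $T>\sigma/10$ and $T<-\sigma/10$ each have probability at least $1-\Phi(0.1)-1/\sigma\ge1/3$. Applying this to the last stage proves balance. ∎

### 4.2 Hiding the Direction

We first couple a walk that has rare upward jumps with its mirror image.

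**Lemma 4.3.** *Two sequences $H^+,H^-$, each consisting of $M$ independent Bernoulli$(p)$ bits, can be coupled so that*
$$Z=\max_{m\le M}\Big|\sum_{i\le m}(H_i^++H_i^--2p)\Big|\quad\text{satisfies}\quad\mathbb EZ\le10\sigma^{4/5}.$$

*Proof.* Split $\{1,\dots,M\}$ into $L=\lceil\sigma^{4/5}\rceil$ intervals of length at most $2M/L$. The centered sum over one interval has variance at most $V=2\sigma^2/L$, and $V\ge1$.

By Lemma 2.1(2) and the symmetry of the Gaussian, the two centered sums over interval $j$ can be coupled with $\mathbb E|T_j^++T_j^-|\le2$. Do this independently for each interval, and then draw each sequence conditionally on its own sums.

Let $U_j^\pm$ be the largest absolute centered partial sum within interval $j$. Doob's $L^4$ inequality gives
$$\mathbb E(U_j^\pm)^4\le(4/3)^4(3V^2+V)\le51\sigma^4/L^2 .$$
Hence $\mathbb E\max_jU_j^\pm\le(51\sigma^4/L)^{1/4}\le3\sigma L^{-1/4}$. Since
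$$Z\le\sum_j|T_j^++T_j^-|+\max_jU_j^++\max_jU_j^-,$$
we get $\mathbb EZ\le2L+6\sigma L^{-1/4}\le10\sigma^{4/5}$. ∎

**Construction 4.4 (Twin gadgets).** A *twin* samples two gadgets $g^+,g^-$ as queries arrive. It answers repeated queries from memory. On a new query $x\in\Sigma^M$, the prefixes that have no marks yet are $x_{<i}$ for $i_0\le i\le M$, for some $i_0\le M+1$. The twin does the following.

1. Draw a fresh pair $(H^+,H^-)$ from Lemma 4.3.
2. For $i_0\le i\le M$, set $\alpha^\pm(x_{<i})=x_i$ if $H^\pm_{i-i_0+1}=1$. Otherwise choose this mark uniformly from $\Sigma\setminus\{x_i\}$.
3. The scores $S^\pm(x)$ are now determined. Draw $\nu^\pm(x)$, each uniform in $[-\sigma/10,\sigma/10]$, coupled to maximize the probability that
$$S^+(x)+\nu^+(x)=-\big(S^-(x)+\nu^-(x)\big).$$

A *conflict* is a query with $g^+(x)\ne-g^-(x)$.

For either gadget, the new marks and the new noise value are independent and uniform, given everything that preceded the query. So each of $g^+$ and $g^-$, taken alone, answers exactly as a random gadget would.

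**Claim 4.5.** *Let $\theta=61\sigma^{-1/15}$. Suppose an adaptive procedure makes $N$ distinct queries to a twin that has its own independent randomness. Then a conflict occurs with probability at most $\theta\,\mathbb EN$.*

*Proof.* Draw the pairs for step 1 in advance, and let $Z_1,Z_2,\dots$ be their values of $Z$. The event $N\ge1$ is independent of them, because it is decided before the twin is first used.

For a prefix $w$ of a queried string, put
$$\Gamma(w)=\sum_{i\le|w|}\big(\mathbf 1[w_i=\alpha^+(w_{<i})]+\mathbf 1[w_i=\alpha^-(w_{<i})]-2p\big).$$
Consider the $j$th distinct query $x$. Its positions before $i_0-1$, if any, form a prefix of an earlier query. Position $i_0-1$ contributes at most $2$ in absolute value. Any initial run of the remaining positions contributes at most $Z_j$ in absolute value. By induction, every prefix $w$ of the first $j$ queries satisfies
$$|\Gamma(w)|\le\sum_{i\le j}(2+Z_i).$$

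Step 3 couples two uniform variables on intervals of length $\sigma/5$ whose centers differ by $|\Gamma(x)|$. They differ with probability at most $5|\Gamma(x)|/\sigma$. When they agree, there is almost surely no conflict. Therefore
$$\Pr[\text{query }j\text{ is made and is a conflict}]\le\frac5\sigma\,\mathbb E\Big[\mathbf 1[N\ge1]\sum_{i\le j}(2+Z_i)\Big]\le60j\sigma^{-1/5}\Pr[N\ge1].$$
Taking $J=\lfloor\sigma^{1/15}\rfloor$, the probability of any conflict is at most
$$60J^2\sigma^{-1/5}\Pr[N\ge1]+\Pr[N>J]\le61\sigma^{-1/15}\,\mathbb EN.\qquad∎$$

This bound is linear in $\mathbb EN$, which lets us apply it level by level.

**Claim 4.6.** *For an algorithm making at most $q'$ queries, the probabilities of accepting under $\mathcal F_{+1}$ and under $\mathcal F_{-1}$ differ by at most $\theta^kq'$.*

*Proof.* We simulate an algorithm that queries the level-$(j+1)$ table by one that queries the level-$j$ table. The simulator keeps an independent twin $(g_z^+,g_z^-)$ for each $z\in(\Sigma^M)^j$. On query $zx$, it asks twin $z$ about $x$.

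- If there is no conflict, it answers $g_z^+(x)$.
- If there is a conflict, it queries $s_z$, unless it has already done so, and answers $s_z\,g_z^{s_z}(x)$.

In both cases the answer equals $s_z\,g_z^{s_z}(x)$. For every fixed level-$j$ table, the $g_z^{s_z}$ answer as independent random gadgets. So the simulation is exact.

The simulator makes one query for each twin that has a conflict. Summing Claim 4.5 over $z$, its expected number of queries is at most $\theta$ times that of the simulated algorithm.

Apply this for $j=k-1,\dots,0$. We obtain an algorithm with the same acceptance probabilities whose only oracle is the bit $s$. It reads this bit with probability at most $\theta^kq'$, and until then its behavior does not depend on $s$. ∎

*Proof of Theorem 3.1.* Let $\mathcal F=\mathcal F_{+1}$ and $R=\lceil3/\rho\rceil^k$. Take $C\ge2\lceil3/\rho\rceil$, so that $C^{-k}<\rho^k$ and $RC^{-k}\le1/2$. Parts 1 and 2 then follow from Claim 4.2.

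For part 3, fix an attacker $A$. Let $\eta$ be the probability, over $f\leftarrow\mathcal F_{+1}$, that its error for target $+1$ is at most $C^{-k}$. Consider the test that simulates $R$ independent attacks by $A$ on the same $f$, and accepts if all of them end with output $+1$. It makes at most $R(q+1)\le2Rq$ queries.

Under $\mathcal F_{+1}$, the test accepts with probability at least $\eta(1-RC^{-k})\ge\eta/2$. Under $\mathcal F_{-1}$, Claim 4.2 shows that it accepts with probability at most $(1-\rho^k)^R\le e^{-3^k}$. By Claim 4.6 and (1),
$$\frac\eta2\le e^{-3^k}+2Rq\,\theta^k\le e^{-3^k}+2\Big(61\lceil3/\rho\rceil(4/C)^{1/30}\Big)^k.$$
For large $C$, the quantity in parentheses is at most $1/16$. Then $\eta\le2e^{-3^k}+4\cdot16^{-k}\le2^{-k}$. ∎

## 5 Matching Blind Attacks

For each attack we first ignore the budget, and write $K$ for the number of corruptions. We bound the probability that the attack misses its target or has $K>b$. The same bound then holds for the error of the attack that stops corrupting when its budget runs out.

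### 5.1 A Polynomial-time Attack above the Threshold

*Proof of Theorem 3.2.* Let $\Lambda=2\ln(30/\varepsilon)$ and $b=4\sqrt{na\Lambda}$. If $a\Lambda>n$, both attackers can corrupt every block and send the same fixed string. So assume $a\Lambda\le n$. Put $\tau=\frac12\sqrt{\Lambda/(na)}$, so that $a\tau\le1/2$.

We describe $A_t$ and show that it succeeds when $\Pr[f=t]\ge1/2$. For a prefix $v$, let $F(v)$ be the average of $e^{-\Lambda\mathbf 1[f\ne t]}$ over uniform continuations of $v$.

At prefix $v$, the attacker estimates $F(vu)$ for each $u\in\Sigma$ by an empirical mean $\widetilde F(u)$. Since $F\ge e^{-\Lambda}$, Hoeffding's inequality shows that $\operatorname{poly}(n/\varepsilon)$ queries make all $na$ estimates correct within a factor $e^{\pm1/n}$, except with probability $\varepsilon/2$.

Let $y(u)=\widetilde F(u)/\mathbb E_{u'}\widetilde F(u')-1$. If some $u$ has $y(u)\ge\tau$, the attacker corrupts the block and sends such a $u$. Otherwise it does not corrupt.

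In the second case, $y$ has mean zero and is at most $\tau$, so it is at least $-a\tau$. The inequality $\mathbb E_u[(\tau-y)(y+a\tau)]\ge0$ gives $\mathbb E_uy^2\le a\tau^2$. Hence
$$\mathbb E_u\frac1{1+y}\le\mathbb E_u[1-y+2y^2]\le1+2a\tau^2 .$$
Write $y_i$ for the value of $y(v_i)$ in round $i$. The two cases together show that $\Psi=(1+\tau)^K/\prod_i(1+y_i)$ has expectation at most $e^{2na\tau^2}=e^{\Lambda/2}$.

Suppose all estimates are correct. Then $\prod_i(1+y_i)\le e^2F(\bar v)/F(\emptyset)\le15F(\bar v)$. If in addition $f(\bar v)\ne t$ or $K>b=2\Lambda/\tau$, then $\Psi\ge e^\Lambda/15$. By Markov's inequality, this has probability at most $15e^{-\Lambda/2}=\varepsilon/2$. ∎

### 5.2 An Attack Using a Promised Potential

A *potential* is a function $Y:\Sigma^{\le n}\to\mathbb R$. Let $\psi(x)=\operatorname{sign}(x)(e^{|x|}-1)$. For a prefix $v$ of length less than $n$, write $X(u)=Y(vu)-Y(v)$ and define
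$$w(v)=\mathbb E_ue^{|X(u)|},\qquad P_Y(u\mid v)=\frac{e^{|X(u)|}}{a\,w(v)},\qquad r_Y(v)=\frac{\mathbb E_u\psi(X(u))}{w(v)}.$$
We call $r_Y$ the *residual*. Let $\mathbb E_{Y,v}$ denote expectation over the walk $v=V_{|v|},\dots,V_n$ that extends $v$ one block at a time according to $P_Y$. For a function $g$ on prefixes, define
$$\|g\|_Y=\max_v\ \mathbb E_{Y,v}\sum_{i=|v|}^{n-1}|g(V_i)|.$$

**Lemma 5.1 (Khasminskii's lemma).** *If $\|g\|_Y\le1/2$, then $\mathbb E_{Y,v}\exp(\sum_i|g(V_i)|)\le2$ for all $v$.*

*Proof.* We have $(\sum_i|g(V_i)|)^m\le m!\sum_{i_1\le\dots\le i_m}|g(V_{i_1})|\cdots|g(V_{i_m})|$. Sum over the last index conditionally on the walk up to the previous index, and repeat. This bounds the expectation by $m!\,2^{-m}$. Now sum the exponential series. ∎

Fix $h=1/25$, and let $\Lambda$ be a positive integer. Call $Y$ *$\Lambda$-good* if $Y=\Lambda f$ on $\Sigma^n$ and $\|r_Y\|_Y\le h$.

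**Construction 5.2 (Attack for target $t$, given $Y$).** At prefix $v$, let $z(u)=e^{\max(tX(u),0)}-1$ and $w_t=1+2\mathbb E_uz(u)$.

- **Not tampering.** With probability $1/w_t$, do not corrupt.
- **Tampering.** For each $u$, with probability $2z(u)/(aw_t)$, corrupt the block and send $u$.

**Claim 5.3.** *If $Y$ is $\Lambda$-good and $tY(\emptyset)\ge0$, then*
$$\Pr\big[f(\bar v)\ne t\ \text{ or }\ K>6\sqrt{n\Lambda}\big]\le2e^{-\Lambda/2}.$$

*Proof.* Let $\tau=\sqrt{\Lambda/(2n)}$. Since $1+2z=e^{|X|}+t\psi(X)$, we have $w_t=w(v)(1+t\,r_Y(v))$. We also have
$$1+2(1+\tau)z\le(1+z)^2+\tau^2\le(1+\tau^2)(1+z)^2,\qquad(1+z)^2e^{-tX}=e^{|X|}.$$
Weight each move by $e^{-tX(u)}$, and by a further factor $1+\tau$ if it is a corruption. Since $|r_Y(v)|\le h$, the weighted probability of moving to $vu$ is
$$\frac{(1+2(1+\tau)z(u))\,e^{-tX(u)}}{a\,w_t}\le\frac{1+\tau^2}{1+t\,r_Y(v)}\,P_Y(u\mid v)\le e^{\tau^2+2|r_Y(v)|}\,P_Y(u\mid v).$$
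Multiply along each path, sum over paths, and apply Lemma 5.1 to $2r_Y$. Using $tY(\emptyset)\ge0$, we obtain
$$\mathbb E\big[(1+\tau)^Ke^{-t\Lambda f(\bar v)}\big]\le2e^{n\tau^2}=2e^{\Lambda/2}.$$

The variable in brackets is at least $e^\Lambda$ if $f(\bar v)\ne t$. The same is true if $K>6\sqrt{n\Lambda}$. In that case $K\le n$ forces $\tau\le1$, so $(1+\tau)^K\ge e^{\tau K/2}\ge e^{2\Lambda}$. Markov's inequality completes the proof. ∎

### 5.3 Computing the Potential by Sampling

Let $\varphi(x)=e^{-|x|}\psi(x)\in(-1,1)$. Then $r_Y(v)$ is the mean of $\varphi(X)$ under $P_Y(\cdot\mid v)$. Define the Newton correction
$$D^*(v)=\mathbb E_{Y,v}\Big[hf(V_n)+\sum_{i=|v|}^{n-1}\varphi\big(Y(V_{i+1})-Y(V_i)\big)\Big].\tag{2}$$
If $\|r_Y\|_Y\le h$, then $|D^*|\le2h$. The next claim shows that an approximate correction keeps the residual small. Sampling errors therefore do not accumulate from step to step.

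**Claim 5.4.** *Let $\|r_Y\|_Y\le h$ and $\delta=h^2/n$. Suppose that $|D|\le2h$ and $|D-D^*|\le\delta$ everywhere, and that $D=hf$ on $\Sigma^n$. Then $Y'=Y+D$ satisfies $\|r_{Y'}\|_{Y'}\le h$.*

*Proof.* Fix $v$ and write $P=P_Y(\cdot\mid v)$. Put $\Delta(u)=D(vu)-D(v)$ and $\kappa(v)=\mathbb E_P\Delta^2$. Note that $|\Delta|\le4h$. Since $D^*(v)=r_Y(v)+\mathbb E_PD^*(vu)$, we have
$$|r_Y(v)+\mathbb E_P\Delta|\le2\delta.\tag{3}$$

*The new residual.* Since $\psi'(x)=e^{|x|}$, we have $|\psi(x+d)-\psi(x)-e^{|x|}d|\le\frac12e^{|x|+|d|}d^2$. The normalizer of $Y'$ at $v$ is at least $e^{-4h}w(v)$. With (3), this gives
$$|r_{Y'}(v)|\le e^{4h}\big(2\delta+\tfrac12e^{4h}\kappa(v)\big)\le3\delta+\kappa(v).\tag{4}$$

*Summing $\kappa$ along the old walk.* We have $\kappa(v)=\mathbb E_PD(vu)^2-D(v)^2-2D(v)\mathbb E_P\Delta$. The first two terms telescope along the walk, and (3) bounds the third. Therefore
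$$\|\kappa\|_Y\le h^2+4h(h+2n\delta)\le6h^2.\tag{5}$$

*Passing to the new walk.* The distribution $P'=P_{Y'}(\cdot\mid v)$ is proportional to $e^\xi P$, where $\xi=|X+\Delta|-|X|$ satisfies $|\xi|\le|\Delta|$. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathrm{KL}(P'\|P)\le\frac{\mathbb E_P(e^\xi-1)^2}{(\mathbb E_Pe^\xi)^2}\le e^{16h}\kappa(v)\le2\kappa(v).$$
Now start both walks at any $v$, and let $G=\sum_i\kappa(V_i)$. By the chain rule, the relative entropy of the new walk with respect to the old one is at most $2\,\mathbb E_{Y',v}G$. The Gibbs variational inequality, Lemma 5.1 and (5) yield
$$\frac{\mathbb E_{Y',v}G}{12h^2}\le2\,\mathbb E_{Y',v}G+\ln\mathbb E_{Y,v}\,e^{G/(12h^2)}\le2\,\mathbb E_{Y',v}G+\ln2 .$$
So $\|\kappa\|_{Y'}\le9h^2$. By (4), $\|r_{Y'}\|_{Y'}\le3n\delta+9h^2=12h^2\le h$. ∎

*Proof of Theorem 3.3.* Let $\Lambda=\lceil2\ln(8/\varepsilon)\rceil$, $J=25\Lambda$ and $b=6\sqrt{n\Lambda}$.

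*The potential.* Start from $Y_0=0$, whose residual is zero, and set $Y_{j+1}=Y_j+D_j$. Here $D_j(v)$ is the average of $N$ independent samples of the bracket in (2) for $Y=Y_j$, clipped to $[-2h,2h]$. We use independent randomness for each pair $(j,v)$. We always have $|Y_j|\le2\Lambda$ for $j\le J$, and $Y_J=\Lambda f$ on $\Sigma^n$.

*The attack.* The attacker $A_t$ draws $R=\lceil\log_2(4/\varepsilon)\rceil$ independent copies of $Y_J$. It runs Construction 5.2 with the first copy that has $tY_J(\emptyset)\ge0$, and does nothing if there is none.

*The error.* For at least one $t$, each copy qualifies with probability at least $1/2$. For this $t$, the probability that none qualifies is at most $\varepsilon/4$.

Each sample has absolute value at most $n+1$, and there are fewer than $2^{n\ell}$ proper prefixes. By Hoeffding's inequality and a union bound, some $N=\operatorname{poly}(n\ell/\varepsilon)$ puts every average, in every step and copy, within $\delta$ of its conditional mean, except with probability $\varepsilon/4$. Clipping does not increase the error when $|D^*|\le2h$. So, by induction using Claim 5.4, every copy is then $\Lambda$-good. Given this, Claim 5.3 contributes at most $\varepsilon/4$ to the error.

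*The queries.* The attacker computes a value $Y_j(v)$ only when it needs it, and then stores it. Since $|X|\le4\Lambda$, a step of $P_{Y_j}$ or of Construction 5.2 can be drawn by rejection sampling, with acceptance probability $\Omega(e^{-4\Lambda})$ per trial. Stop each such sampler after $\operatorname{poly}(n\ell/\varepsilon)$ trials. By a union bound over the samplers of all prefixes, steps and copies, this changes the execution with probability at most $\varepsilon/4$. The total error is thus at most $\varepsilon$.

One evaluation of $Y_{j+1}$ now needs $\operatorname{poly}(n\ell/\varepsilon)$ evaluations of $Y_j$ and of $f$. The attack needs $\operatorname{poly}(n\ell/\varepsilon)$ evaluations of $Y_J$. So the number of queries is $(n\ell/\varepsilon)^{O(J)}$. ∎

## 6 Conclusion and Some Questions

Looking at a block before replacing it is necessary for the efficiency of the attack of [MM19], as well as for its choice of direction. Without it, attacks with polynomially many queries and vanishing error pay a factor $2^{\ell/2}$ in budget. Avoiding that factor costs $n^{\Theta(\log(1/\varepsilon))}$ queries.

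**White-box attackers.** Our lower bound concerns oracle access to $f$. Under standard assumptions, is there a public polynomial-size circuit with the same resilience against efficient blind attackers?

**Smaller error.** For error $1/n$ and long blocks, we do not know whether polynomially many queries suffice at budget $O(n/\log n)$. For $\varepsilon=n^{-\omega(1)}$, our upper and lower bounds no longer match, because of the factor $1/\varepsilon$ in the base of Theorem 3.3.
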